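# How Fast Must a Network Switch? Two-Sided Thresholds for Constant-Gain Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a directed network must switch for a constant-gain, consensus-type distributed observer to track an unstable linear system, when only the strongly connected time average of the network is known. We first consider observers whose error system has a cascade form, which can be arranged for every jointly observable system. For every average network, gain and period, the worst decay rate of the coupling over all periodic schedules is determined within a factor of two. The factor tends to one under fast switching, and the bound is computed from the average weights by linear inequalities. If the resulting critical period does not exceed the growth time of the system, it is also the threshold, up to absolute constants, for a class of random signals that includes Markovian and Cox process switching. Next, for the Kalman-decomposition observer of any jointly observable system, a suitable gain exists whenever the averaging time satisfies $\|A\|T\le\kappa^{-3/2}/48$. Here $\kappa$ is a condition number of the averaged coupling. The exponent $3/2$ cannot be improved: for a scalar system with growth rate $\alpha$ and a path of $m$ followers, the critical period is $(2+o(1))/(\alpha m^3)$.

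## 1. Introduction

In sensor networks and vehicle formations, every agent may need the state of a system that no single agent can observe. Distributed observers provide it by combining local output injection with an exchange of estimates. On a fixed strongly connected graph, joint observability is all that is required (Park and Martins, 2017; Wang and Morse, 2018; Mitra and Sundaram, 2018). In particular, the simple observers of Han et al. (2019) and Kim et al. (2020) converge once a scalar coupling gain $\gamma$ is large enough.

Work on switching graphs falls into four groups, according to whether it 1) restricts the system, 2) restricts the graphs, 3) gives the agents more information, or 4) requires fast switching.

In the first group, Liu and Huang (2022) treat neutrally stable systems. Koo et al. (2026) assume that the system matrix commutes with the coupling matrices. They show that the observer is stable exactly when the coupling dynamics decay faster than the corresponding modes grow. They also point out that, on jointly connected networks, a large gain need not make this decay fast.

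In the second group, Wang et al. (2020) require strong connectivity at all times. Chen et al. (2026) give a sufficient bound on the instability of a leader when the follower graphs are undirected. In the third group, Mitra et al. (2020) transmit the age of each estimate, and Xu et al. (2024) use knowledge of the current topology.

The fourth group relies on averaging (Belykh et al., 2004; Stilwell et al., 2006; Kim et al., 2013). Wang and Guay (2023) used it to show that the observer of Kim et al. (2020) tracks unstable systems over directed networks that are disconnected at every instant. The average network must be connected, the gain large, and the switching fast enough. This is attractive because the observer is unchanged and long-run link statistics are easier to obtain than schedules. However, the conditions are only sufficient, and they leave open how fast is fast enough. To our knowledge, no matching necessary condition in terms of the average network has been given.

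This paper answers the question as follows.

1. For observers in cascade form and every strongly connected average network, an explicit function gives a sufficient and a necessary condition for stability under all schedules of period $T$. The two differ by a factor below two, which tends to one as $\gamma T\to0$ (Theorem 1). The unfavourable schedules are ordinary polling cycles.
2. For the same observers, this function also controls all deterministic or random signals with averaging time $T$ (Theorem 2 and Corollary 2).
3. For the observer of Wang and Guay (2023) and every jointly observable system, the condition $48\|A\|T\kappa^{3/2}\le1$ suffices (Theorem 3). A path shows that the exponent is optimal, and there the exact constant is found (Theorem 4).

The necessary conditions concern constant-gain observers of the form (12) below. They do not apply to the third group above.

Several tools are classical. Lemma 1 is the greedy principle of Edmonds (1970), used much as Coffman and Mitrani (1980) used conservation laws for queues. Lemma 2 is the policy-iteration argument for matrices with independently chosen rows; see Blondel and Nesterov (2009). Lemma 3 compares Jacobi and Gauss–Seidel iterations through the geometric-mean device of Kingman (1961). Lemma 6 uses a perturbed Lyapunov function in the manner of Blankenship and Papanicolaou (1978).

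Section 2 states the assumptions and proves stability results for two classes of switched systems. Section 3 applies them to the observer. Section 4 contains three examples, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{spr}$ the spectral radius, $\otimes$ the Kronecker product and $\mathbf 1$ the vector of ones. Inequalities between vectors or matrices hold in every entry. We use two standard facts about a matrix $X\ge0$. If $Xh\le rh$ for some $h>0$, then $\operatorname{spr}X\le r$, with strict inequality if $Xh<rh$. If $\operatorname{spr}X<r$, then $(rI-X)^{-1}\ge I/r$.

## 2. Problem Formulation and Assumptions

Consider the system

$$\dot x=Ax,\qquad y_i=C_ix,\qquad i\in\mathcal V=\{1,\dots,N\},\tag{1}$$

where $x\in\mathbb R^n$ and $N\ge2$. At time $t$, agent $i$ receives the estimate of agent $j\neq i$ with weight $a_{ij}(t)\ge0$. These weights belong to a digraph $\mathcal G_{\sigma(t)}$. The signal $\sigma$ takes finitely many values and switches finitely often on bounded intervals. The family of weighted graphs is regarded as part of the signal.

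Only an average graph, with weights $\bar a_{ij}$, is prescribed. The neighbours of $i$ are the agents $j$ with $\bar a_{ij}>0$. Write

$$\bar a_i(S)=\sum_{j\in S}\bar a_{ij},\qquad d_i=\bar a_i(\mathcal V),\qquad d=\max_i d_i .$$

The objective is to find the coupling gains $\gamma>0$ and time scales $T>0$ for which all estimates converge to $x(t)$ under every signal with this average.

**Assumption 1.** The average graph is strongly connected.

**Assumption 2.** The signal is deterministic and $T$-periodic, and $\int_0^Ta_{ij}(t)\,dt=T\bar a_{ij}$ for all $i,j$.

The next assumption is weaker and allows random signals.

**Assumption 3** (averaging time $T$)**.** One has $a_{ij}\equiv0$ whenever $\bar a_{ij}=0$. For the other links and every horizon $t$, the following holds on $0\le u\le t$, both for $b_{ij}(u)=a_{ij}(u)/\bar a_{ij}$ and for the time reversal $b_{ij}(u)=a_{ij}(t-u)/\bar a_{ij}$. There is a filtration satisfying the usual conditions for which the $b_{ij}$ are progressively measurable. There are also adapted càdlàg processes $w_{ij}$, with $|w_{ij}|\le T/2$, such that each

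$$w_{ij}(u)+\int_0^u\big(b_{ij}(v)-1\big)\,dv$$

is a martingale.

**Remark 1.** Since constants may be added to $w_{ij}$, only the length of its range matters. Assumption 3 holds in the following cases.

- *Deterministic signals* with $\big|\int_u^v(a_{ij}-\bar a_{ij})\big|\le T\bar a_{ij}$ for all $u<v$. Take $w_{ij}(u)=\int_0^u(1-b_{ij})$. This includes Assumption 2.
- *Markovian switching.* Let $\sigma$ be a stationary irreducible finite chain with generator $\Gamma/\epsilon$ and mean weights $\bar a_{ij}$. Solve $\Gamma f_{ij}=1-b_{ij}$, take $w_{ij}=\epsilon f_{ij}(\sigma)$, and do the same for the reversed chain. Then $T$ is $\epsilon$ times the largest oscillation of these solutions.
- *Cox process switching.* A new graph is drawn at time $0$ and at each point of a Cox process with locally integrable intensity $\varphi\ge1/\epsilon$. The draws are i.i.d., independent of the process and its intensity, and have mean weights $\bar a_{ij}$. Condition on $\varphi$ and take $w_{ij}(u)=(b_{ij}(u)-1)\int_u^t\exp(-\int_u^v\varphi)\,dv$. The reversed signal is of the same type, and $T=\epsilon\max b_{ij}$.

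A Markov chain has arbitrarily long sojourns in each state. Its sample paths are therefore not covered by the assumption of uniform convergence to the average in Wang and Guay (2023).

**Assumption 4.** The pair $(\operatorname{col}(C_1,\dots,C_N),A)$ is observable.

**Remark 2.** Let $\mathcal U_i$ be the unobservable subspace of $(C_i,A)$ and $P_i$ the orthogonal projection onto it. By Assumption 1, there is $\theta>0$ with $\sum_j\theta_j\bar a_{ji}=\theta_id_i$. Excluding the trivial case in which all $\mathcal U_i$ vanish, define

$$\lambda=\min_{z_i\in\mathcal U_i,\ z\ne0}\frac{\sum_{i,j}\theta_i\bar a_{ij}\|z_j-z_i\|^2}{2\sum_i\theta_i\|z_i\|^2},\qquad \kappa=\frac d\lambda .\tag{2}$$

The numerator vanishes only if all $z_i$ coincide, so $\lambda>0$ by Assumption 4. Taking a single nonzero $z_i$ gives $\kappa\ge1$. The number $\lambda$ is a normalized version of $\lambda_l$ in Wang and Guay (2023).

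Assumptions 1 and 4 are in force from now on.

The first class of switched systems describes one mode of (1). Let $B$ be a nonempty proper subset of $\mathcal V$, representing the agents that rely on the network for that mode. Vectors indexed by $B$ are extended by zero outside $B$. Consider

$$\dot z_i=\gamma\sum_{j\in\mathcal V}a_{ij}(t)(z_j-z_i),\qquad i\in B .\tag{3}$$

We also write (3) as $\dot z=-\gamma\mathcal L_B(t)z$. Its transition matrix $\Phi_B(t,u)$ is nonnegative, with row sums at most one, for $t\ge u$.

For $s>0$, $h\ge0$ and $i\in B$, define

$$F_s(h)_i=e^{-sd_i}h_i+\int_0^\infty\Big(1-e^{-s\bar a_i(\{j:\,h_j>v\})}\Big)dv,\tag{4}$$

$$\rho_B(s)=\inf\{r:\ F_s(h)\le rh\text{ for some }h>0\},\qquad R_B(s)=-\ln\rho_B(s).\tag{5}$$

The integral in (4) is a Choquet integral. These quantities depend only on $B$ and the average graph.

A *polling rule* $\pi$ gives each agent an ordered list of its neighbours. Let $S_{ij}$ be the set of neighbours that follow $j$ in the list of $i$. Define a matrix indexed by $B$ by

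$$W^\pi_{ii}=e^{-sd_i},\qquad W^\pi_{ij}=e^{-s\bar a_i(S_{ij})}\big(1-e^{-s\bar a_{ij}}\big)\quad\text{for neighbours }j,\tag{6}$$

with all other entries zero.

A *polling schedule* serves the agents one after another in each period. While $i$ is served, its incoming links are activated one at a time in the order $\pi$, each with integrated weight $T\bar a_{ij}$. For example, each link may have weight $\Sigma=\sum_{i,j}\bar a_{ij}$ during a slot of length $T\bar a_{ij}/\Sigma$. If $\Sigma\le1$, unit weights and an idle slot suffice. Polling schedules satisfy Assumption 2.

**Lemma 1.** *Let $h\ge0$ and $i\in B$, and suppose $\gamma\int_{t_0}^{t_1}a_{ij}=s\bar a_{ij}$ for all $j$. Put $k_j(u)=\gamma a_{ij}(u)\exp\big(-\gamma\int_u^{t_1}\sum_la_{il}\big)$. Then*

$$e^{-sd_i}h_i+\sum_jh_j\int_{t_0}^{t_1}k_j(u)\,du\le F_s(h)_i .\tag{7}$$

*Moreover, $W^\pi h\le F_s(h)$ for every $\pi$, with equality if each list is in nondecreasing order of $h$.*

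*Proof.* For $S\subset\mathcal V$, let $a_S=\sum_{j\in S}a_{ij}$. Dropping the other links from the exponent gives

$$\sum_{j\in S}\int_{t_0}^{t_1}k_j\le\int_{t_0}^{t_1}\gamma a_S(u)\,e^{-\gamma\int_u^{t_1}a_S}\,du=1-e^{-s\bar a_i(S)} .$$

Take $S=\{j:h_j>v\}$ and integrate over $v$ to obtain (7). If the links are activated in the order $\pi$, the left side of (7) is $(W^\pi h)_i$. If the list is sorted, the neighbours in each such $S$ form a final segment of it. The sum of the entries (6) over $S$ then telescopes to $1-e^{-s\bar a_i(S)}$. ∎

**Lemma 2.** *One has $\rho_B(s)=\max_\pi\operatorname{spr}W^\pi$, and $e^{-sd_i}\le\rho_B(s)<1$ for $i\in B$.*

*Proof.* Lemma 1 gives $\operatorname{spr}W^\pi\le\rho_B(s)$. Conversely, let $r>\max_\pi\operatorname{spr}W^\pi$ and $h^\pi=(rI-W^\pi)^{-1}\mathbf 1>0$. Choose $\pi$ to maximize $\mathbf 1^\top h^\pi$, and let $\pi'$ be sorted according to $h^\pi$. Then $(rI-W^{\pi'})h^\pi\le\mathbf 1$, so $h^\pi\le h^{\pi'}$. Maximality forces equality. Hence $F_s(h^\pi)=W^{\pi'}h^{\pi'}=rh^\pi-\mathbf 1$, and $\rho_B(s)\le r$.

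Finally, $W^\pi$ has diagonal entries $e^{-sd_i}$ and is a proper principal submatrix of an irreducible stochastic matrix. This gives the two bounds. ∎

Thus $F_s(h)\le rh$ is a finite system of linear inequalities, and its most violated rows are found by sorting $h$. The next lemma is the key step. Put

$$\psi(s)=1+\tanh(sd/2)=\frac{2}{1+e^{-sd}}\in(1,2).$$

**Lemma 3.** *Let $s=\gamma T$.*

1. *Under Assumption 2, $\operatorname{spr}\Phi_B(T,0)\le e^{-R_B(s)}$.*
2. *Let $\pi$ attain the maximum in Lemma 2, and fix any order of service. The polling schedule with this order, or the one with the reverse order, satisfies $\operatorname{spr}\Phi_B(T,0)\ge e^{-\psi(s)R_B(s)}$.*

*Proof.* 1) Take $r\in(\rho_B(s),1)$ and $h>0$ with $F_s(h)\le rh$. Let $z$ solve (3) with $z(0)=h$, and put $y(t)=\max_{i\in B}z_i(t)/h_i$. For $t\ge T$, variation of constants gives

$$z_i(t)=e^{-sd_i}z_i(t-T)+\sum_j\int_{t-T}^tk_j(u)z_j(u)\,du,$$

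with $k_j$ as in Lemma 1. By (7), $y(t)\le r\max_{[t-T,t]}y$.

Let $y_l$ be the maximum of $y$ on $[lT,(l+1)T]$. Then $y_l\le r\max(y_{l-1},y_l)$ for $l\ge1$, and $r<1$ implies $y_l\le ry_{l-1}$. Hence $\Phi_B(T,0)^lh\le r^ly_0h$, so the spectral radius is at most $r$. Let $r\downarrow\rho_B(s)$.

2) Split $W=W^\pi$ as $Q+W_1+W_2$. Here $Q=\operatorname{diag}(q_i)$ with $q_i=e^{-sd_i}$, and $W_1$ contains the entries $(i,j)$ for which $j$ is served before $i$. Both $W_1$ and $W_2$ are nilpotent. While $i$ is served, only $z_i$ changes, and it is replaced by $(Wz)_i$. The two orders of service therefore have the period maps

$$\Phi_1=(I-W_1)^{-1}(Q+W_2),\qquad\Phi_2=(I-W_2)^{-1}(Q+W_1).$$

Let $q=e^{-sd}$ and $\eta=\rho_B(s)^{1/(1+q)}\in(0,1)$, so that $\eta^2=e^{-\psi(s)R_B(s)}$. Suppose both spectral radii are below $\eta^2$. The positive vectors

$$f=(\eta^2I-\Phi_1)^{-1}(I-W_1)^{-1}\mathbf 1,\qquad g=(\eta^2I-\Phi_2)^{-1}(I-W_2)^{-1}\mathbf 1$$

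then satisfy

$$(Q+\eta^2W_1+W_2)f=\eta^2f-\mathbf 1,\qquad(Q+W_1+\eta^2W_2)g=\eta^2g-\mathbf 1 .$$

Put $h_i=\sqrt{f_ig_i}$. The Cauchy–Schwarz inequality, applied in each row, gives

$$q_ih_i+\eta\sum_{j\ne i}W_{ij}h_j<\eta^2h_i .$$

Since $q_i\ge q$ and $\eta^q\ge1+q\ln\eta\ge1-q(1-\eta)/\eta$, it follows that

$$\frac{(Wh)_i}{h_i}<\eta-q_i\frac{1-\eta}{\eta}\le\eta-q(1-\eta)\le\eta^{1+q}=\rho_B(s).$$

This contradicts $\operatorname{spr}W=\rho_B(s)$. ∎

A Markov chain can imitate a polling schedule.

**Lemma 4.** *Let $s=\gamma T$ and $\mu>\psi(s)R_B(s)/T$. There is a stationary finite Markov chain satisfying Assumption 3 for which $\liminf_{t\to\infty}t^{-1}\ln\|\Phi_B(t,0)\|>-\mu$ almost surely.*

*Proof.* Take the schedule of Lemma 3(2), with period map $\Phi$, and cut each slot into $K$ equal intervals. The chain visits these intervals cyclically. It stays in each for an exponential time whose mean is the length of the interval, and it uses the graph of that interval.

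In the state that corresponds to $[u,u')$, let $w_{ij}$ be the value of $\int_0^u(1-b_{ij})$ for the periodic schedule. This process has drift $1-b_{ij}$ and a range of length at most $T$. The reversed chain arises in the same way from the reversed schedule. Hence Assumption 3 holds.

In each complete cycle, the slot lengths are multiplied by independent Gamma variables $\xi$ of shape $K$ and mean one. Let $e=s\bar a_{ij}$ for the link active in a slot. The nonconstant entries of the transition matrix of that slot are $\exp(-e\xi)$ and $1-\exp(-e\xi)$. This matrix is therefore at least its periodic counterpart multiplied by

$$c=\min(1,\xi)\exp(-e|\xi-1|).$$

Now $|\ln c|\le|1/\xi-1|+e|\xi-1|$, whose mean tends to zero as $K\to\infty$. The product over $l$ complete cycles is at least $\Phi^l$ times the product of the factors $c$, and these cycles last $(T+o(1))l$. By the strong law of large numbers, the lower limit in the lemma is at least $T^{-1}\big(\ln\operatorname{spr}\Phi+\sum_{\text{slots}}\mathbb E\ln c\big)$. This exceeds $-\mu$ for large $K$. ∎

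Conversely, the function $\rho_B$ controls every signal with averaging time $T$.

**Lemma 5.** *Under Assumption 3, let $0<\mu<(1-\rho_B(4\gamma T))/(8T)$. There is a constant $K$ such that $\mathbb E\|\Phi_B(t,u)\|\le Ke^{-\mu(t-u)}$ for all $t\ge u\ge0$.*

*Proof.* Put $s=4\gamma T$ and $q_i=e^{-sd_i}$. Fix $t$ and use the time-reversed processes of Assumption 3. Continue them beyond $t$ with $b_{ij}=1$ and $w_{ij}$ constant.

Given $\sigma$, let $X$ start in $B$ and jump from $i$ to $j$ at rate $\gamma\bar a_{ij}b_{ij}(u)$. Let $\zeta$ be its exit time from $B$. By the forward equation, the row sums of $\Phi_B(t,t-u)$ are the probabilities $\mathbb P(\zeta>u\mid\sigma)$ for the different starting points. It thus suffices to bound $\mathbb Ee^{\mu\zeta}$ uniformly in $t$.

Generate each jump from fresh, independent unit exponential clocks, one per neighbour. The jump goes to the first neighbour whose integrated rate reaches its clock. Let $\tau_l$ be the time of the $l$th jump, with $\tau_0=0$. Add the clocks of the first $l$ jumps to the initial $\sigma$-field. Then $\tau_l$ is a stopping time, and the martingales of Assumption 3 remain bounded martingales.

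Let $\mathbb E_l$ and $\mathbb P_l$ denote conditioning on the history at $\tau_l$, and suppose that $X_{\tau_l}=i\in B$. Let $\xi$ be the next holding time and $J$ the next state. Let $\Lambda_S(v)$ be the rate from $i$ towards $S$, integrated over $[\tau_l,\tau_l+v]$. For bounded stopping times $v\le v'$, measured from $\tau_l$, optional stopping gives

$$\Big|\mathbb E\big[\Lambda_S(v')-\Lambda_S(v)-\gamma\bar a_i(S)(v'-v)\ \big|\ \text{history at }\tau_l+v\big]\Big|\le\gamma T\bar a_i(S).\tag{8}$$

*The next state.* Let $a=\bar a_i(S)$, and suppose $a'=d_i-a>0$. Let $v_y$ be the first time at which $\Lambda_{\mathcal V\setminus S}$ equals $y$. It is at most $t+y/(\gamma a')$. Two applications of (8) give

$$\mathbb E_lv_y\le\frac{y}{\gamma a'}+T,\qquad\mathbb E_l\Lambda_S(v_y)\le\frac{a}{a'}\,y+\frac{sa}{2}.$$

By Jensen's inequality and the convexity of $\sinh$ on $[0,\infty)$,

$$\mathbb P_l(J\notin S)=\int_0^\infty e^{-y}\,\mathbb E_le^{-\Lambda_S(v_y)}dy\ge\frac{a'}{d_i}e^{-sa/2}\ge e^{-sa/2}\frac{\sinh(sa'/2)}{\sinh(sd_i/2)}=1-\frac{1-e^{-sa}}{1-q_i}.$$

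The resulting bound is trivial if $a'=0$. Integrating over the level sets of any $h\ge0$ gives

$$\mathbb E_lh_J\le\frac{F_s(h)_i-q_ih_i}{1-q_i}.\tag{9}$$

*The holding time.* Put $m_i=T+1/(\gamma d_i)$. If no jump has occurred by time $v$, the remaining time is the time that $\Lambda_{\mathcal V}$ needs to grow by an independent unit exponential amount. Hence (8) gives $\mathbb E_l(\xi-v)^+\le m_i\mathbb P_l(\xi>v)$.

Let $0<\beta<1/m_i$. Then $\mathbb E_le^{\beta\xi}$ is finite, because the total rate is $\gamma d_i>\beta$ beyond the horizon. Taking expectations in

$$e^{\beta\xi}=1+\beta\xi+\beta^2\int_0^\infty e^{\beta v}(\xi-v)^+dv$$

yields $\mathbb E_le^{\beta\xi}\le1+\beta m_i\mathbb E_le^{\beta\xi}$. Thus

$$\mathbb E_le^{\beta\xi}\le(1-\beta m_i)^{-1}.\tag{10}$$

*Conclusion.* Choose $r>\rho_B(s)$ with $8\mu T<1-r$, and $h>0$ with $F_s(h)\le rh$. Put $\delta_i=(1-r)/(1-q_i)$, which is below one by Lemma 2. The inequality $1-e^{-y}\le2y/(2+y)$ gives $(1-q_i)m_i\le4T$, so $2\mu m_i<\delta_i$. By (9), (10) and the Cauchy–Schwarz inequality,

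$$\mathbb E_l\big[e^{\mu\xi}\sqrt{h_J}\,\big]\le\Big(\frac{1-\delta_i}{1-2\mu m_i}\Big)^{1/2}\sqrt{h_i}\le c\sqrt{h_i}$$

for a constant $c<1$. Induction gives $\mathbb E[e^{\mu\tau_l};\tau_l<\zeta]\le K_1c^l$. Using (10) once more,

$$\mathbb Ee^{\mu\zeta}\le\sum_{l\ge0}\mathbb E[e^{\mu\tau_{l+1}};\tau_l<\zeta]\le K_2 .$$

Neither $K_1$ nor $K_2$ depends on $t$. ∎

The second class of switched systems allows arbitrary unobservable subspaces:

$$\dot z_i=Az_i+\gamma P_i\sum_ja_{ij}(t)(z_j-z_i),\qquad z_i\in\mathcal U_i,\quad i\in\mathcal V .\tag{11}$$

**Lemma 6.** *Let $\alpha\ge0$ satisfy $x^\top Ax\le\alpha\|x\|^2$ for all $x$. Under Assumption 3, suppose that*

$$\|A\|T\le\frac1{16},\qquad\frac{3\alpha}{\lambda}\le\gamma\le\frac1{16\,dT\sqrt\kappa}.$$

*Let $V_0=\sum_i\theta_i\|z_i\|^2$. Every solution of (11) with a deterministic value at time $u$ satisfies $\mathbb EV_0(t)\le2e^{-\gamma\lambda(t-u)/4}V_0(u)$ for $t\ge u$.*

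*Proof.* Use the forward processes of Assumption 3. Define the constants

$$\chi=\gamma dT,\qquad\eta=\chi\sqrt{2/\kappa},\qquad\beta=1-\chi\sqrt{\kappa/2}-2\chi,\qquad c_{ij}=\gamma\theta_i\bar a_{ij}.$$

Then $\chi\le\chi\sqrt\kappa\le1/16$, both $\eta$ and $\beta$ lie in $(0,1)$, and $\sum_jc_{ij}=\sum_jc_{ji}=\gamma\theta_id_i$. Put

$$e_{ij}=z_j-z_i,\qquad n_i=\gamma\sum_ja_{ij},\qquad v_i=\gamma P_i\sum_ja_{ij}e_{ij},\qquad G_i=\gamma\sum_ja_{ij}\|e_{ij}\|^2,$$

$$D=\sum_i\theta_iG_i=\sum_{i,j}c_{ij}b_{ij}\|e_{ij}\|^2,\qquad\bar D=\sum_{i,j}c_{ij}\|e_{ij}\|^2 .$$

Note that $2\gamma\lambda V_0\le\bar D\le4\gamma dV_0$.

Let $f_i=\theta_i^{-1}\sum_jc_{ij}w_{ij}$ and $g_i=\theta_i^{-1}\sum_jc_{ji}w_{ji}$. Both are at most $\chi/2$ in absolute value. Set

$$\omega_i=g_i-(1-\eta)f_i,\qquad\phi_{ij}=-\beta w_{ij}+T(f_i+f_j),$$

so that $|\omega_i|\le\chi$ and $|\phi_{ij}|\le T$. The Lyapunov function is

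$$V=V_1+V_2,\qquad V_1=\sum_i\theta_i(1+\omega_i)\|z_i\|^2,\qquad V_2=\sum_{i,j}c_{ij}\phi_{ij}\|e_{ij}\|^2 .$$

It satisfies $|V-V_0|\le5\chi V_0\le\frac5{16}V_0$.

Let $\mathcal D$ denote the drift, so that $\mathcal Dw_{ij}=1-b_{ij}$. On bounded intervals, $z$ is Lipschitz and has a deterministic bound. The ordinary product rule therefore applies, and the martingale terms have mean zero.

For $V_1$, use $P_iz_i=z_i$ and $2z_i^\top e_{ij}=\|z_j\|^2-\|z_i\|^2-\|e_{ij}\|^2$ to obtain

$$\begin{aligned}
2\sum_i\theta_iz_i^\top v_i&=\sum_{i,j}c_{ij}b_{ij}\big(\|z_j\|^2-\|z_i\|^2\big)-D,\\
\sum_i\theta_i(\mathcal D\omega_i)\|z_i\|^2&=\sum_{i,j}c_{ij}b_{ij}\big(\|z_i\|^2-\|z_j\|^2\big)+\eta\sum_i\theta_i(\gamma d_i-n_i)\|z_i\|^2,\\
2\sum_i\theta_i\omega_iz_i^\top v_i&\le2\chi\sum_{i,j}c_{ij}b_{ij}\|z_i\|\|e_{ij}\|\le\eta\sum_i\theta_in_i\|z_i\|^2+\frac{\chi^2}\eta D .
\end{aligned}$$

Adding these and the contribution of $A$ gives

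$$\mathcal DV_1\le\big[2\alpha(1+\chi)+\eta\gamma d\big]V_0-(1-\chi^2/\eta)D .$$

For $V_2$, we have

$$\mathcal D\phi_{ij}\le\beta(b_{ij}-1)+2\chi-T(n_i+n_j),\qquad2|e_{ij}^\top\dot e_{ij}|\le(2\|A\|+n_i+n_j)\|e_{ij}\|^2+G_i+G_j .$$

Since $T\sum_{i,j}c_{ij}(G_i+G_j)\le2\chi D$, it follows that

$$\mathcal DV_2\le(\beta+2\chi)D-(\beta-2\chi-2\|A\|T)\bar D .$$

The terms in $D$ cancel by the choice of $\beta$, and $\beta-2\chi-2\|A\|T>0$. Therefore

$$\mathcal DV\le-2\Big[\gamma\lambda\big(1-\chi\sqrt{2\kappa}-4\chi-2\|A\|T\big)-\alpha(1+\chi)\Big]V_0\le-0.36\,\gamma\lambda V_0\le-\frac{\gamma\lambda}4V .$$

Thus $e^{\gamma\lambda t/4}V$ is a supermartingale. The claim follows because $(1+\frac5{16})/(1-\frac5{16})<2$. ∎

## 3. Main Results

### 3.1. Distributed Observer over Periodic Graphs

Consider the observer

$$\dot{\hat x}_i=A\hat x_i+L_i(C_i\hat x_i-y_i)+\gamma M_i\sum_ja_{ij}(t)(\hat x_j-\hat x_i)\tag{12}$$

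with constant gains and deterministic initial conditions. The errors $\tilde x_i=\hat x_i-x$ obey

$$\dot{\tilde x}_i=(A+L_iC_i)\tilde x_i+\gamma M_i\sum_ja_{ij}(t)(\tilde x_j-\tilde x_i).\tag{13}$$

Let the columns of $V_{oi}$ be an orthonormal basis of $\mathcal U_i^\perp$. The *Kalman-decomposition gains* of Kim et al. (2020) and Wang and Guay (2023) are $M_i=P_i$ and $L_i=V_{oi}L_{oi}$, where $L_{oi}$ makes $V_{oi}^\top(A+L_iC_i)V_{oi}$ Hurwitz. With these gains, each $V_{oi}^\top\tilde x_i$ obeys an autonomous stable equation. The components $z_i=P_i\tilde x_i$ obey (11), with an added input that is linear in the $V_{oj}^\top\tilde x_j$ and has bounded coefficients.

**Assumption 5** (cascade form)**.** A constant change of coordinates, independent of $\gamma$ and $\sigma$, makes (13) block triangular. Each diagonal block is either a constant Hurwitz matrix or

$$I\otimes A_k-\gamma\mathcal L_{B_k}(t)\otimes I,\tag{14}$$

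where $B_k$ is a nonempty proper subset of $\mathcal V$.

Let $\alpha_k$ denote the largest real part of an eigenvalue of $A_k$. The next lemma collects standard ways of obtaining this form.

**Lemma 7.** *The Kalman-decomposition gains satisfy Assumption 5 in each of the following cases:*

1. *every $\mathcal U_i$ is $\{0\}$ or $\mathbb R^n$;*
2. *$A$ is in real Jordan form, and every eigenvalue has geometric multiplicity one.*

*Moreover, every jointly observable system admits gains $L_i,M_i$ that satisfy Assumption 5.*

*Proof.* In case 1, system (11) is the single block (14) with $A_k=A$.

In case 2, the invariant subspaces of $A$ are the kernels of $p(A)$, where $p$ divides the characteristic polynomial. Each $\mathcal U_i$ is therefore spanned by leading cells, of size one or two, of the Jordan blocks. Group the components of (11) by cell. This gives the blocks (14), where $B_k$ consists of the agents whose $\mathcal U_i$ contains cell $k$. Assumption 4 gives $B_k\ne\mathcal V$, and empty sets are discarded.

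For the last claim, use the decomposition of Mitra and Sundaram (2018), stated as Lemma 1 in Mitra et al. (2020). In a suitable basis, $A$ is block lower triangular with possibly empty diagonal blocks $A_{11},\dots,A_{NN}$. Also, $C_i=[C_{i1}\ \cdots\ C_{ii}\ 0\ \cdots\ 0]$, and each $(C_{ii},A_{ii})$ is observable. Let $L_i$ vanish outside block row $i$, with $A_{ii}+L_{ii}C_{ii}$ Hurwitz. Let $M_i$ be the identity with its $i$th block replaced by zero. Order the errors by block index $k$, placing agent $k$ first within each index. This gives Assumption 5 with $A_k=A_{kk}$ and $B_k=\mathcal V\setminus\{k\}$. ∎

**Theorem 1.** *Let Assumptions 1, 4 and 5 hold, and let $\gamma,T>0$.*

1. *If $\alpha_kT<R_{B_k}(\gamma T)$ for every $k$, then (13) is exponentially stable for every signal satisfying Assumption 2.*
2. *If $\alpha_kT>\big(1+\tanh(\gamma Td/2)\big)R_{B_k}(\gamma T)$ for some $k$, then (13) has an exponentially growing solution under some polling schedule satisfying Assumption 2.*

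*Proof.* The period map of (13) is block triangular. The block that corresponds to (14) is $\Phi_{B_k}(T,0)\otimes e^{A_kT}$, with spectral radius $e^{\alpha_kT}\operatorname{spr}\Phi_{B_k}(T,0)$. Both claims follow from Lemma 3. ∎

**Remark 3.** Agent-dependent scalar gains are covered by absorbing them into the weights. A required decay rate $\mu$ is covered by replacing $\alpha_k$ with $\alpha_k+\mu$, provided that the constant blocks decay faster than $\mu$.

**Corollary 1.** *Under Assumptions 1, 4 and 5, the following are equivalent.*

1. *There are $\gamma_0,T_0>0$ such that (13) is exponentially stable for all $\gamma\ge\gamma_0$, all $T<T_0$ and all signals satisfying Assumption 2.*
2. *No set $B_k$ with $\alpha_k>0$ contains a directed cycle of the average graph.*

*Proof.* If $B_k$ contains no cycle, the matrices $W^\pi$ are triangular after a permutation. Then $R_{B_k}(s)=s\min_{i\in B_k}d_i$, and the condition of Theorem 1(1) holds for every $T$ once $\gamma$ is large. Blocks with $\alpha_k\le0$ always satisfy that condition.

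If $B_k$ contains a cycle, let each agent on it poll its predecessor last. Then $\rho_{B_k}(s)\ge1-e^{-s\underline a}$, where $\underline a$ is the smallest weight on the cycle. Hence $R_{B_k}(s)\to0$ as $s\to\infty$. If $\alpha_k>0$, Theorem 1(2) applies for every fixed $T$ and all large $\gamma$. ∎

### 3.2. Distributed Observer over Aperiodic and Random Graphs

**Lemma 8.** *Consider a block triangular linear system whose random coefficients have a deterministic bound. Suppose that the transition matrix $\Psi$ of each diagonal block satisfies $\mathbb E\|\Psi(t,u)\|\le Ke^{-\mu(t-u)}$ for $t\ge u\ge0$, where $\mu>0$. Then, almost surely, all solutions tend to zero exponentially.*

*Proof.* For each rational $\delta>0$, the sum of $e^{-\delta u}e^{\mu(t-u)/2}\|\Psi(t,u)\|$ over integers $t\ge u\ge0$ has finite mean. Since the coefficients are bounded, almost surely

$$\|\Psi(t,u)\|\le K_\delta\,e^{\delta u}e^{-\mu(t-u)/2}$$

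for all real $t\ge u\ge0$, with $K_\delta$ finite. An input that decays at a rate $\nu\in(\delta,\mu/2)$ thus produces a response that decays at rate $\nu-\delta$. Proceed block by block, with $\delta$ small. ∎

**Theorem 2.** *Let Assumptions 1, 4 and 5 hold, and let $\gamma,T>0$.*

1. *If $8\alpha_kT<1-\rho_{B_k}(4\gamma T)$ for every $k$, then for every signal satisfying Assumption 3, all errors tend to zero exponentially, almost surely.*
2. *Under the condition of Theorem 1(2), there is a stationary finite Markov chain satisfying Assumption 3 for which the transition matrix of (13) grows exponentially, almost surely.*

*Proof.* The block (14) has transition matrix $\Phi_{B_k}(t,u)\otimes e^{A_k(t-u)}$. For 1), apply Lemma 5 with some $\mu>\max(\alpha_k,0)$, and then Lemma 8. For 2), apply Lemma 4 with $\mu=\alpha_k$, and use $\|e^{A_kt}\|\ge e^{\alpha_kt}$. ∎

Optimizing the gain gives the required switching speed. Suppose $\bar\alpha=\max_k\alpha_k>0$, and define

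$$T^*=\sup_{s>0}\ \min_{k:\,\alpha_k>0}\frac{R_{B_k}(s)}{\alpha_k}\in(0,\infty].\tag{15}$$

**Corollary 2.** *Let Assumptions 1, 4 and 5 hold, with $\bar\alpha>0$.*

1. *If $T<T^*$, some gain $\gamma$ gives exponential convergence for all signals satisfying Assumption 2.*
2. *If $T<\frac1{16}\min(T^*,1/\bar\alpha)$, some gain $\gamma$ gives almost sure exponential convergence for all signals satisfying Assumption 3.*
3. *If $T>2T^*$, every gain $\gamma$ fails for some signal satisfying Assumption 2, and for some Markov chain satisfying Assumption 3.*

*Proof.* Only blocks with $\alpha_k>0$ matter. For 1), choose $s$ with $R_{B_k}(s)>\alpha_kT$ for all these blocks, and put $\gamma=s/T$. For 2), choose $s$ with $R_{B_k}(s)>16\alpha_kT$, put $\gamma=s/(4T)$, and use $1-e^{-y}\ge y/2$ on $[0,1]$. In case 3), for each $\gamma$ some $k$ satisfies $\alpha_kT>2R_{B_k}(\gamma T)$. Theorems 1 and 2 complete the proof. ∎

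### 3.3. The Three-Halves Law

The next result does not need Assumption 5.

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, and use the Kalman-decomposition gains. Let $\alpha\ge0$ satisfy $x^\top Ax\le\alpha\|x\|^2$ for all $x$. Suppose that*

$$\|A\|T\le\frac1{16},\qquad\alpha T\le\frac1{48\,\kappa^{3/2}}.\tag{16}$$

*Then the set of gains $\gamma>0$ with $3\alpha/\lambda\le\gamma\le1/(16\,dT\sqrt\kappa)$ is nonempty. For each such gain, all errors tend to zero exponentially, in mean square and almost surely. In particular, $48\|A\|T\kappa^{3/2}\le1$ suffices.*

*Proof.* The second inequality in (16) says that the two bounds on $\gamma$ are ordered. Lemma 6 shows that the transition matrix of (11) satisfies $(\mathbb E\|\Psi(t,u)\|^2)^{1/2}\le Ke^{-\gamma\lambda(t-u)/8}$. The input to (11) is bounded by a deterministic decaying exponential. Variation of constants and Minkowski's inequality give mean-square convergence, and Lemma 8 gives almost sure convergence. For the last claim, take $\alpha=\|A\|$ and use $\kappa\ge1$. ∎

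To see that the exponent is optimal, consider agents $0,\dots,m$ on a path. Let $\bar a_{ij}=1$ if $|i-j|=1$, and $\bar a_{ij}=0$ otherwise. The *four-phase schedule* uses weight $4$ and four slots of length $T/4$. First the odd agents listen to their predecessors, and then to their successors. The even agents then do the same.

**Theorem 4.** *On this path, let $\dot x=\alpha x$ be scalar with $\alpha>0$, and let only agent $0$ measure $x$. Use the Kalman-decomposition gains. For every $\delta\in(0,2)$, there is $m_0(\delta)$ such that the following hold for $m\ge m_0(\delta)$.*

1. *If $\alpha Tm^3\le2-\delta$, the gain $\gamma=2/(mT)$ makes (13) exponentially stable for every signal satisfying Assumption 2.*
2. *If $\alpha Tm^3\ge2+\delta$, the four-phase schedule makes (13) unstable for every $\gamma>0$.*

*Here $\kappa=(8/\pi^2+o(1))m^2$, so no exponent below $3/2$ is possible in (16), whatever the constant.*

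*Proof.* We have $B=\{1,\dots,m\}$ and $d=2$. The number $\lambda=4\sin^2(\pi/(4m+2))$ is the least eigenvalue of the grounded path Laplacian. This gives $\kappa$.

Let $W$ be the matrix (6) for the rule "predecessor first", and put $p=1-e^{-s}$. For $i<m$, agent $i$ gives weight $p$ to its successor and $pe^{-s}$ to its predecessor. Agent $m$ gives weight $p$ to its predecessor. With $\vartheta_j=e^{s\min(j,m-1)}$ and $h_0=0$, a telescoping sum gives

$$p\,e^{s(i-1)}(h_i-h_{i-1})=\sum_{j=i}^m\vartheta_j\big((I-W)h\big)_j .$$

The Perron vector of $W$ is therefore increasing. By Lemmas 1 and 2, $\rho_B(s)=\operatorname{spr}W$. The same identity gives

$$\big[(I-W)^{-1}\big]_{ij}=\frac{\vartheta_j}{p}\sum_{l=0}^{\min(i,j)-1}e^{-sl},\tag{17}$$

and this matrix has spectral radius $1/(1-\rho_B(s))$. Write $s=\ell/m$.

*Large $\ell$.* Let $\ell\ge2$ and $m\ge2$. For $i,j>m/2$, the entries (17) are at least $(1-e^{-1})e^{\ell/2}/s^2$. This principal submatrix has at least $m/2$ rows. Hence

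$$m^3\big(1-\rho_B(\ell/m)\big)\le4\ell^2e^{-\ell/2}.\tag{18}$$

*Bounded $\ell$.* After a diagonal similarity, $pm^{-2}(I-W)^{-1}$ has entries $H_{ij}/m$, where

$$H_{ij}=\sqrt{\vartheta_i\vartheta_j}\;\frac1m\sum_{l<\min(i,j)}e^{-sl}.$$

Regard $H$ as a step kernel on $[0,1]^2$. As $m\to\infty$, it converges to $e^{\ell(u+v)/2}\int_0^{\min(u,v)}e^{-\ell y}dy$, uniformly in $(u,v)$ and in bounded $\ell$. The operator norms therefore converge uniformly too. The limit is the symmetrized Green kernel of

$$-h''-\ell h'=\nu h,\qquad h(0)=h'(1)=0 .$$

Let $\nu(\ell)$ be the principal eigenvalue of this problem. Since $mp\to\ell$, we obtain $m^3R_B(\ell/m)\to\ell\nu(\ell)$, uniformly for bounded $\ell$. The positive eigenfunctions are as follows.

| Range | Eigenfunction | Relation | $\ell\nu(\ell)$ |
|---|---|---|---|
| $0<\ell<2$ | $e^{-\ell u/2}\sin ku$ | $\ell=2k\cot k$, $0<k<\pi/2$ | $2k^3\cos k/\sin^3k$ |
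| $\ell=2$ | $ue^{-u}$ | $\nu=1$ | $2$ |
| $\ell>2$ | $e^{-\ell u/2}\sinh ku$ | $\ell=2k\coth k$, $k>0$ | $2k^3\cosh k/\sinh^3k$ |

The functions $\sin k/\cos^{1/3}k$ and $\sinh k/\cosh^{1/3}k$ have derivative $\frac23c^{2/3}+\frac13c^{-4/3}$, where $c=\cos k$ or $c=\cosh k$. This is at least one by the arithmetic–geometric mean inequality. Both functions are thus at least $k$, and $\max_\ell\ell\nu(\ell)=2$.

Since $\psi(\ell/m)\to1$ for bounded $\ell$, and (18) controls large $\ell$, we conclude that

$$m^3R_B(2/m)\to2,\qquad\sup_{s>0}m^3\psi(s)R_B(s)\to2 .$$

Claim 1) now follows from Theorem 1.

Agents of equal parity are not adjacent. The four-phase schedule therefore has the same period map as the polling schedule that serves all odd agents before all even ones. Reversing that order gives a cyclic shift, with the same spectral radius. Lemma 3(2) thus applies to the four-phase schedule itself, for every $s$. This proves 2). ∎

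**Remark 4.** The mechanism is a ratchet, as in the theory of Brownian motors (Reimann, 2002). The neighbour heard last receives $e^{\gamma T}$ times the weight of the other one. Along the path this bias compounds to $e^{m\gamma T}$, which limits the useful values of $\gamma T$ to order $1/m$. Diffusion along the path requires $\gamma$ of order $\alpha m^2$. Together these give the cube.

## 4. Numerical Examples

All numbers below are evaluations of the formulas above.

### 4.1. Example 1: Toy example

Take the first example of Wang and Guay (2023). The eigenvalues of $A$ are $\pm2\mathrm i$ and $0.1$, and only agent 3 measures the unstable mode. Give the average weight $1/4$ to each link of the Laplacian displayed there:

$$4\to1,\quad3\to2,\quad5\to2,\quad1\to3,\quad5\to3,\quad3\to4,\quad2\to5 .$$

Lemma 7(2) applies, and the only block with $\alpha_k>0$ has $B=\{1,2,4,5\}$. The maximizing rule lets agent 2 poll agent 5 last. With $p=e^{-s/4}$,

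$$\rho_B(s)=\operatorname{spr}\begin{bmatrix}p^2&1-p\\1-p&p\end{bmatrix}=\frac{p+p^2}2+(1-p)\sqrt{1+p^2/4}.$$

This gives $T^*\approx1.17$. The table compares the decay rate of the averaged coupling with the bounds of Lemma 3 on the worst-case rate. Stability requires a rate above $0.1$.

| $\gamma$ | $T$ | Averaged rate | $R_B/T$ | $\psi R_B/T$ | Conclusion |
|---|---|---|---|---|---|
| 2 | 0.10 | 0.191 | 0.181 | 0.190 | every schedule is stable |
| 45 | 0.10 | 4.30 | 1.06 | 1.92 | every schedule is stable |
| 45 | 0.25 | 4.30 | 0.113 | 0.225 | every schedule is stable |
| 45 | 0.31 | 4.30 | 0.048 | 0.096 | some schedule is unstable |
| 200 | 0.10 | 19.1 | 0.033 | 0.067 | some schedule is unstable |

For an explicit schedule, use unit weights and four slots of equal length. Activate $3\to2$, then $5\to2$, then $2\to5$, and finally the remaining links. The diagonal entry of $\Phi_B(T,0)$ for agent 5 is $1-p+p^2$, which tends to one as $\gamma\to\infty$. For every $T>0$, the observer therefore diverges at all large gains.

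Theorem 1 of Wang and Guay (2023) is worded with one bound on the period for all large gains, while its proof gives a bound for each fixed gain. This example shows that the bound must depend on the gain.

### 4.2. Example 2: Application to an all-to-all sensor network

Let one agent measure $\dot x=\alpha x$, let $m\ge2$ others measure nothing, and let all average weights equal one. The vector $\mathbf 1$ is an eigenvector of $F_s$, so

$$1-\rho_B(s)=e^{-s(m-1)}(1-e^{-s}).$$

The maximum over $s$ is $(1-1/m)^{m-1}/m$. Hence $T^*\sim1/(e\alpha m)$, while $\kappa=m$. This network needs only $\alpha T$ of order $\kappa^{-1}$. The quantity (15) thus distinguishes networks that the worst-case law of Theorem 3 treats alike.

### 4.3. Example 3: Application to a vehicular platoon

Fifty vehicles estimate the position and velocity of a leader that moves at constant speed. Lemma 7(1) applies with $\alpha_k=0$. Let the radios use the four-phase schedule with unit weights, gain $250$ and $T=0.01$ s. In the normalization of Theorem 4, this is $\gamma=62.5$ and $\ell=31.25$.

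The averaged model predicts the decay rate $\gamma\lambda\approx0.06\ \mathrm s^{-1}$. By (18) and Lemma 3, the true rate is below $1.1\times10^{-6}\ \mathrm s^{-1}$. The asymptotic formulas in the proof of Theorem 4 suggest lowering the gain from $250$ to about $16$, for a rate of about $1.6\times10^{-3}\ \mathrm s^{-1}$.

## 5. Conclusion

For constant-gain distributed observers in cascade form, the average network determines the worst-case critical period within a factor of two, through the quantity $T^*$ in (15). When $\bar\alpha T^*\le1$, the same quantity determines the critical averaging time of deterministic and random signals within absolute constants. For the Kalman-decomposition observer of an arbitrary jointly observable system, an averaging time of order $\kappa^{-3/2}/\|A\|$ is sufficient, and this order is optimal.

Two cases are not settled here. One is a two-sided criterion for each network when the Kalman-decomposition gains do not give a cascade form. The other is signals that approach their average too slowly to have a finite averaging time.
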